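# Uniform Approximation on the Whole Space by Sums of Products of $k$ Sigmoid Functions and Its Applications to Superpositions of Functions of $k$ Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Let $W_k$ be the uniform closure on $\mathbf R^n$ of the linear combinations of products of $k$ continuous sigmoid functions of linear forms. We determine $W_k$ for all $n$ and $k$. A bounded function $f$ belongs to $W_k$ if and only if it satisfies the asymptotic identities among $2^{k+1}$ values which hold for all such products. If $\delta_k(f)$ is the largest violation of these identities, the distance from $f$ to $W_k$ lies between $\delta_k(f)$ and $5(2n)^k\delta_k(f)$. For $k<n$, fewer values do not suffice. For $k=1$, the linear growth in $n$ is sharp. The spaces increase strictly up to $W_n$, which is the closure of the sigmoid networks of all depths. For $f\in W_n$, we give an exact formula for the distance to $W_k$ and prove that it equals the distance to the finite sums of completely arbitrary functions of $k$ linear forms. For example, such sums approximate a softmax output on $\mathbf R^n$ within $1/3$ only when $k$ is at least of order $\sqrt n$, and this order suffices.*

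**Keywords**—Sigmoid function, Sigma-pi network, Order of a network, Uniform approximation on the whole space, Ridge function, Finite difference.

## 1. INTRODUCTION

On a compact set, one hidden layer of sigmoid units approximates every continuous function (Cybenko, 1989; Funahashi, 1989; Hornik, Stinchcombe, & White, 1989). Hornik et al. also considered sigma-pi networks, whose units multiply several sigmoid functions. On a compact set the products add nothing to the closure.

Ito (1991) moved the problem to the whole space. Using the inverse Radon transform, he approximated rapidly decreasing continuous functions uniformly on $\mathbf R^n$, without scaling the sigmoid function (see also Ito, 1992). He noted that the target function must then be restricted. Van Nuland (2024) showed that the restriction depends on the architecture. He proved that the sigmoid networks with two or more hidden layers have a common closure $W$, spanned by products of arbitrarily many sigmoid functions, and that one hidden layer gives a smaller closure if $n\ge2$.

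Thus, on the whole space, additional units cannot make up for a limit on the number $k$ of linear forms which one unit may combine. This number is an analogue of the order of a perceptron (Minsky & Papert, 1969). This article determines what can be approximated at each order.

The closest results on order concern exact representation with finitely many hyperplanes. Varchenko and Gel'fand (1987) described, by alternating sums along flags, the functions on the chambers of an arrangement which are polynomials of degree at most $k$ in its Heaviside functions. Koutschan, Ponomarchuk, and Schicho (2024) gave a flag criterion for a piecewise linear function to be a combination of maxima of $k+1$ affine functions. In a uniform limit, however, the number of hyperplanes is unbounded, and jumps are no longer the only obstruction. On the plane, $x_1^2/(1+|x|^2)$ has continuous limits at infinity, yet its distance from the networks with one hidden layer is $1/2$ (Remark 4.1).

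Let $W_k$ be the closed span of the products of $k$ continuous sigmoid functions of linear forms. Take $2^{k+1}$ sequences $(x^i_j)_j$, $(y^i_j)_j$, $1\le i\le2^k$, in $\mathbf R^n$, and put
$$\Delta_jf=2^{-k-1}\sum_{i=1}^{2^k}\{f(x^i_j)-f(y^i_j)\}.$$
Call the family *admissible* if $\Delta_jg\to0$ for each of these products $g$, or equivalently for each $g\in W_k$. Define
$$\delta_k(f)=\sup_{\text{admissible families}}\ \limsup_{j\to\infty}|\Delta_jf|. \tag{1.1}$$
The main theorem (Theorem 4.1) states that, for every bounded function $f$,
$$\delta_k(f)\le \operatorname{dist}(f,W_k)\le5(2n)^k\,\delta_k(f).$$
It also gives an explicit list of identities which characterize $W_k$. It follows that $W_1\subsetneq\cdots\subsetneq W_n=W$.

Theorem 4.3 shows that this hierarchy does not depend on the choice of sigmoid functions. If $f\in W$, then sums of arbitrary functions of $k$ linear forms, even unbounded or nonmeasurable ones, have exactly the same least error as sums of products of $k$ unscaled logistic functions.

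The proof has two parts. In Section 3, the error is expressed through finite configurations in a compactification of $\mathbf R^n$. This rests on a discretization of measures which preserves orthogonality to $W_k$ exactly. In Section 4, the value of $f$ on any such configuration is estimated by differences of order $k+1$, with a constant independent of the size of the configuration. Section 5 contains examples and the sharpness statements.

Several ideas are borrowed. The compactification is a version, for all subspaces at once, of the Georgescu–Vasy space of the $N$-body problem (Ammann, Mougel, & Nistor, 2022). Error formulae over finite configurations go back to Diliberto and Straus (1951). The form of the main inequality is that of Whitney (1957) for polynomials, and Lemma 2.5 is modelled on the free differential calculus of Fox (1953). We treat only continuous sigmoid functions, and we do not estimate the number of units.

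## 2. PRELIMINARIES

Functions are real valued, $\|\cdot\|$ is the supremum norm, and $d(f,S)=\inf_{g\in S}\|f-g\|$. Put $\overline{\mathbf R}=[-\infty,\infty]$. A sigmoid function is continuous and nondecreasing, with limits $0$ at $-\infty$ and $1$ at $\infty$.

A *unit* is a function $\psi(a\cdot x)$ with $a\in\mathbf R^n$ and $\psi\in C(\overline{\mathbf R})$. It is *centred* if $a\ne0$ and $\psi(-\infty)=-\psi(\infty)$. Every unit is a constant plus a centred unit. Sigmoid functions and constants span a dense subspace of $C(\overline{\mathbf R})$. Hence $W_k=W_k(\mathbf R^n)$ is the closed span of the products of $k$ units. Let $W_0$ be the constants and $W$ the closure of $\bigcup_kW_k$.

We denote by $R_k$ the set of finite sums $\sum_ig_i(P_ix)$, where the $P_i:\mathbf R^n\to\mathbf R^k$ are linear and the $g_i$ are arbitrary functions.

We quote two theorems. The first is contained in Corollary 4.3 of Ito (1991). The second is Funk's theorem on the hemispherical transform (see Groemer, 1996, Section 3.4), which is trivial for $d=1$.

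**THEOREM A.** Every continuous function on $\mathbf R^d$ with compact support belongs to $W_1(\mathbf R^d)$.

**THEOREM B.** The functions $\theta\mapsto\int_{\mathbf S^{d-1}}\operatorname{sgn}(\theta\cdot\omega)\,p(\omega)\,d\omega$, with $p$ continuous, are uniformly dense in the odd continuous functions on $\mathbf S^{d-1}$.

A *path* is a list $\xi=(e_1,\dots,e_m;y)$, where $0\le m\le n$, the $e_i$ are orthonormal, and $y$ is orthogonal to them. It represents the point $y+\sum t_ie_i$ with $t_1\gg\cdots\gg t_m\gg1$. Put $V_i(\xi)=\operatorname{span}(e_1,\dots,e_i)$ for $0\le i\le m$.

Define $a\cdot\xi=\pm\infty$ according to the sign of the first nonzero $a\cdot e_i$, and $a\cdot\xi=a\cdot y$ if there is none. Let $X$ be the set of paths, with the weakest topology making all the maps $\xi\mapsto a\cdot\xi$ continuous. The paths with $m=0$ are the points of $\mathbf R^n$. The next two lemmas are proved in the Appendix.

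**LEMMA 2.1.**

1. $X$ is a compact Hausdorff space in which $\mathbf R^n$ is dense, and restriction identifies $C(X)$ isometrically with $W$.
2. Each $\xi\in X$ has open neighbourhoods $O_1,O_2,\dots$ such that every sequence $x_j\in O_j\cap\mathbf R^n$ converges to $\xi$.

For a nonzero subspace $E$, let $\overline E$ be its radial compactification, obtained by adding one point at infinity for each unit vector of $E$. We call these points *directions*. A function $h$ on $\overline E$ is *odd at infinity* if $h(-\theta)=-h(\theta)$ for all directions $\theta$.

For a proper subspace $U$, let $P_U$ be the orthogonal projection onto $U^\perp$. Define $\pi_U:X\to\overline{U^\perp}$ as follows. If $e_i$ is the first vector of $\xi$ outside $U$, then $\pi_U\xi$ is the direction of $P_Ue_i$. If there is no such vector, $\pi_U\xi=P_Uy$.

**LEMMA 2.2.** The map $\pi_U$ is continuous. If $h\in C(\overline{U^\perp})$ is odd at infinity, then $h\circ\pi_U\in W_1$.

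Let $\mathcal B$ be the smallest linear space of bounded functions on $X$ which contains $W_1$ and is closed under bounded pointwise limits of sequences. Its members are Borel functions. Applying dominated convergence to one factor at a time, we obtain the following for any finite signed Borel measure $\mu$:
$$\text{if }\mu\text{ annihilates }W_k,\text{ it annihilates every product of at most }k\text{ members of }\mathcal B. \tag{2.1}$$

Let $\mathcal L$ be a finite family of subspaces which contains $0$ and $\mathbf R^n$ and is closed under intersection. Write $\hat V$ for the smallest member containing a subspace $V$. The *chain* of $\xi$ is the set of the subspaces $\hat V_i(\xi)$. For a proper subspace $U\in\mathcal L$ and a function $h$ on $\overline{U^\perp}$, put
$$[U,h](\xi)=\begin{cases}h(\pi_U\xi)&\text{if }U\text{ is in the chain of }\xi,\\0&\text{otherwise.}\end{cases}$$

**LEMMA 2.3.** If $h$ is a bounded Borel function which is odd at infinity, then $[U,h]\in\mathcal B$.

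*Proof.* We first show that $h\circ\pi_U\in\mathcal B$. For a function $\varphi$ on $\overline{U^\perp}$, let $T\varphi$ equal $\varphi$ at the finite points and the odd part of $\varphi$ at the directions. If $\varphi$ is continuous, $T\varphi$ is the bounded pointwise limit of $\varphi_{\rm odd}+\chi_j\varphi_{\rm even}$, where the $\chi_j$ are continuous cutoffs with compact support increasing to $1$ on $U^\perp$. Thus $T\varphi\circ\pi_U\in\mathcal B$ by Lemma 2.2. This property passes to bounded pointwise limits, and hence to all bounded Borel $\varphi$. Finally, $Th=h$.

Now we use induction on $\dim U$. For $U'\in\mathcal L$ with $U'\subset U$, define $h_{U'}$ on $\overline{U'^\perp}$ to be $0$ at the directions lying in $U$, and $h\circ P_U$ elsewhere. Here $P_U$ sends a direction to the direction of its projection. This function is bounded, Borel and odd at infinity, and $h_U=h$. We claim that
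$$h\circ\pi_U=\sum_{U'\in\mathcal L,\ U'\subset U}[U',h_{U'}]. \tag{2.2}$$

Given $\xi$, let $i$ be the largest index with $V_i\subset U$. Then $U'=\hat V_i$ is the largest member of the chain contained in $U$. The first vector outside $U'$, if there is one, is $e_{i+1}$, which is also the first vector outside $U$. Hence the term for $U'$ equals $h(\pi_U\xi)$. For a smaller member $U''$ of the chain, the first vector outside $U''$ is among $e_1,\dots,e_i$. Then $\pi_{U''}\xi$ is a direction in $U$, and the term vanishes.

This proves eqn (2.2). Solving it for $[U,h]$ completes the induction. □

Next we cut paths into pieces. A *vertex* is a subspace of $\mathbf R^n$ or an additional symbol $*$. For subspaces $U\subset V$, a *segment* from $U$ to $V$ is an ordered orthonormal basis $p$ of $V\cap U^\perp$. We write $\bar p$ for the segment with all its vectors negated. A segment from $U$ to $*$ is a path with all entries in $U^\perp$. The ends are regarded as part of a segment.

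Segments with matching ends are multiplied by concatenation, and $X$ is the set of segments from $0$ to $*$. We extend this product bilinearly to finite formal linear combinations. For $\nu=\sum c_ip_i$ with distinct $p_i$, we write $F(\nu)=\sum c_iF(p_i)$ and $\|\nu\|=\sum|c_i|$.

Let $p$ and $q$ be segments with the same ends. We call
$$p,\qquad \tfrac12(p-q),\qquad \tfrac14(p+\bar p-q-\bar q) \tag{2.3}$$
*factors* of order $0$, $1$ and $2$, respectively. The third is allowed only if the segments do not end at $*$. A *difference* is a product of consecutive factors, and its *order* is the sum of their orders.

A difference of order $r\ge1$ has $2^r$ terms, counted with repetition. Half have coefficient $2^{-r}$ and half have coefficient $-2^{-r}$. By splitting one factor, it can be written $\frac12(\rho'\pm\rho'')$ with $\rho',\rho''$ of order $r-1$. Hence a bound for $|F(\rho)|$ on the differences of order $k+1$ also holds on those of higher order.

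**LEMMA 2.4.** If $\rho$ is a difference from $0$ to $*$ of order greater than $k$, then $g(\rho)=0$ for all $g\in W_k$.

*Proof.* Let $\rho=\rho_1\cdots\rho_l$ have vertices $0=U_0,U_1,\dots,U_l=*$. Consider a centred unit $\psi(a\cdot x)$ on the paths $p_1\cdots p_l$ with these vertices. Let $i<l$ be the first index with $a\not\perp U_i$, or let $i=l$ if there is none. The unit depends only on $p_i$. If $i<l$, it changes sign when $p_i$ is replaced by $\bar p_i$.

Thus a product $g$ of at most $k$ centred units has the form $\prod g_i(p_i)$, where $g_i$ is a product of $d_i$ units and $\sum d_i\le k$. For some $i$, $d_i$ is less than the order of $\rho_i$. Then either $g_i=1$ and $\rho_i$ has positive order, or $g_i$ is odd and $\rho_i$ has order $2$. In both cases $g_i(\rho_i)=0$, so $g(\rho)=0$. □

The next lemma is a quantitative converse. An *edge* is either a segment between subspaces consisting of one vector, or a *final* edge $(\,;y)$ from a subspace to $*$. Each segment is uniquely a product of edges. For an edge $\gamma$, let $s_\gamma(p)=1$ if $\gamma$ occurs in $p$, let $s_\gamma(p)=-1$ if $\gamma$ is not final and $\bar\gamma$ occurs in $p$, and let $s_\gamma(p)=0$ otherwise.

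A function of segments is a *polynomial of degree at most $k$* if, on each finite set of segments, it is a linear combination of products of at most $k$ functions $s_\gamma$. For $k=-1$ this means the zero function.

**LEMMA 2.5.** Let $T$ be a vertex, $k\ge-1$, and $F$ a function on the segments from $0$ to $T$. Suppose that $|F(\rho)|\le\delta$ for all differences from $0$ to $T$ of order greater than $k$. Then there is a polynomial $G$ of degree at most $k$ with $|F-G|\le c_k\delta$, where $c_{-1}=1$ and $c_k=2(2n)^k$ for $k\ge0$.

*Proof.* For $k=-1$ take $G=0$. For $k=0$ take one value of $F$. Let $k\ge1$, and assume the lemma for smaller $k$ and all vertices.

If $T$ is a subspace, put $T'=T$ and let $o$ be empty. If $T=*$, put $T'=\mathbf R^n$ and let $o$ be the final edge $(\,;0)$ from $\mathbf R^n$. For each $U\subset T'$, choose a segment $b_U$ from $U$ to $T'$, and put $r_U=\frac12(b_U+\bar b_U)o$. Let $r_*$ be empty. If $p=\gamma_1\cdots\gamma_m$ has vertices $0=V_0,\dots,V_m=T$, then
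$$p=r_0+\sum_{i=1}^m\gamma_1\cdots\gamma_{i-1}\,(\gamma_ir_{V_i}-r_{V_{i-1}}). \tag{2.4}$$

For a nonfinal edge $\gamma$ from $U$ to $V$, write $\gamma r_V-r_U=\alpha_\gamma+2\beta_\gamma$, where
$$\alpha_\gamma=\tfrac12(\gamma-\bar\gamma)r_V,\qquad \beta_\gamma=\tfrac14(\gamma+\bar\gamma)r_V-\tfrac12r_U .$$
Then $\alpha_{\bar\gamma}=-\alpha_\gamma$ and $\beta_{\bar\gamma}=\beta_\gamma$. Moreover, $\alpha_\gamma$ is the mean of two differences of order $1$, and $\beta_\gamma$ is the mean of the two differences of order $2$
$$\tfrac14(q+\bar q-b_U-\bar b_U)o,\qquad q=\gamma b_V,\ \gamma\bar b_V .$$
For a final edge $\gamma$ from $U$, write $\gamma-r_U=2\kappa_\gamma$. Then $\kappa_\gamma$ is the mean of two differences of order $1$, and it is zero if $U=\mathbf R^n$.

Regard $F(q\alpha_\gamma)$, $F(q\beta_\gamma)$ and $F(q\kappa_\gamma)$ as functions of the segment $q$ from $0$ to $U$. They satisfy the hypothesis with $k-1$, $k-2$ and $k-1$, respectively. Let $A_\gamma$, $B_\gamma$ and $K_\gamma$ be the polynomials given by induction. We choose them so that $A_{\bar\gamma}=-A_\gamma$, $B_{\bar\gamma}=B_\gamma$, and $K_\gamma=0$ if $U=\mathbf R^n$. Put
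$$G=F(r_0)+\sum_{\{\gamma,\bar\gamma\}}\bigl(s_\gamma A_\gamma+2s_\gamma^2B_\gamma\bigr)+\sum_{\gamma\ \rm final}2s_\gamma K_\gamma . \tag{2.5}$$
At a segment $p$, only the terms with $s_\gamma(p)\ne0$ are present, and $A_\gamma,B_\gamma,K_\gamma$ are evaluated at the part $q$ of $p$ preceding the edge.

On a finite set, these three polynomials involve only functions $s_{\gamma'}$ for edges between subspaces of $U$, and for these $s_{\gamma'}(q)=s_{\gamma'}(p)$. Hence $G$ is a polynomial of degree at most $k$.

Compare eqns (2.4) and (2.5). A nonfinal edge contributes an error of at most $(c_{k-1}+2c_{k-2})\delta\le2c_{k-1}\delta$. A final edge contributes at most $2c_{k-1}\delta$, and nothing if $n$ edges precede it. The total is at most $2nc_{k-1}\delta=c_k\delta$. □

## 3. REPRESENTATION OF THE ERROR

A finite linear combination $\nu$ of paths is called *$k$-balanced* if $g(\nu)=0$ for all $g\in W_k$. Duality expresses the error of approximation through measures on $X$. The theorem below says that finitely supported measures suffice, although they must satisfy infinitely many linear conditions exactly. From now on $k\ge1$ unless otherwise stated.

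**THEOREM 3.1.** For every $f\in W$,
$$d(f,W_k)=\sup\{f(\nu):\ \nu\text{ is }k\text{-balanced},\ \|\nu\|\le1\}. \tag{3.1}$$

*Proof.* The right-hand side is clearly at most the left. Both sides are $1$-Lipschitz in $f$. Hence we may assume that
$$f(\xi)=\Phi(a_1\cdot\xi,\dots,a_N\cdot\xi),\qquad\Phi\in C(\overline{\mathbf R}^N),$$
where the $a_i$ are nonzero and span $\mathbf R^n$. Given $\varepsilon>0$, we shall construct a Borel map $Q:X\to X$ with finite range such that
$$\|f-f\circ Q\|\le\varepsilon,\qquad g\circ Q\in\mathcal B\ \text{ for every unit }g. \tag{3.2}$$

This suffices. By the Hahn–Banach and Riesz theorems, there is a measure $\mu$ of norm at most $1$ which annihilates $W_k$ and satisfies $\int f\,d\mu=d(f,W_k)$. Its image $\nu$ under $Q$ has finite support and norm at most $1$. It is $k$-balanced by (2.1) and (3.2), and $f(\nu)\ge d(f,W_k)-\varepsilon$.

*Construction of $Q$.* Let $\mathcal L$ consist of $\mathbf R^n$ and all intersections of the hyperplanes $a_i^\perp$. Fix a compatible metric on $\overline{\mathbf R}$, and choose $\eta>0$ so that $\Phi$ changes by at most $\varepsilon$ when each argument moves by at most $\eta$.

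Let $U\in\mathcal L$ be proper. Partition $U^\perp$ into finitely many Borel sets on each of which every $a_i\cdot y$ varies by at most $\eta$. Choose a point in each set, and let $q_U(y)$ be the chosen point of the set containing $y$.

Classify the directions $\theta$ of $U^\perp$ by the sign vector $(\operatorname{sgn}a_i\cdot\theta)_{a_i\perp U}$. This vector is nonzero, since these $a_i$ span $U^\perp$. Hence the classes come in pairs of distinct opposite classes. The smallest member $U_\theta$ of $\mathcal L$ containing $U$ and $\theta$ depends only on the class. For each class choose a segment $b_U(\theta)$ from $U$ to $U_\theta$ whose first vector lies in the class. Make the choices so that
$$b_U(-\theta)=\overline{b_U(\theta)}. \tag{3.3}$$

Let $0=U_0\subsetneq\cdots\subsetneq U_r$ be the chain of $\xi$. For $1\le l\le r$, the point $\theta_l=\pi_{U_{l-1}}\xi$ is a direction and $U_l=(U_{l-1})_{\theta_l}$. If $U_r$ is proper, $\pi_{U_r}\xi$ is a finite point. Put
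$$Q\xi=\bigl(b_{U_0}(\theta_1),\dots,b_{U_{r-1}}(\theta_r);\ q_{U_r}(\pi_{U_r}\xi)\bigr),$$
where the last entry is $0$ if $U_r=\mathbf R^n$. This path is determined by the cells which contain the finitely many points $\pi_U\xi$. Hence $Q$ is Borel and has finite range.

*Verification of (3.2).* Fix $a_i$, and suppose that $l$ is the first index with $a_i\not\perp U_l$. Then $a_i\cdot\theta_l\ne0$, for otherwise $a_i^\perp$ would contain $U_l$. Both $a_i\cdot\xi$ and $a_i\cdot Q\xi$ are infinite with the sign of $a_i\cdot\theta_l$. If there is no such $l$, the two values are $a_i\cdot\pi_{U_r}\xi$ and $a_i\cdot q_{U_r}(\pi_{U_r}\xi)$, which are within $\eta$ of each other. This gives the first assertion.

For the second, it suffices to consider a centred unit $g=\psi(a\cdot x)$, where $a$ need not be one of the $a_i$. For $U\in\mathcal L$ with $U\perp a$, define $h_U$ on $\overline{U^\perp}$ as follows. At a finite point, $h_U(y)=\psi(a\cdot q_U(y))$. At a direction, $h_U(\theta)$ is $\psi(\infty)$ times the sign of the first nonzero inner product of $a$ with a vector of $b_U(\theta)$, and is $0$ if there is none. By eqn (3.3), $h_U$ is odd at infinity. We have
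$$g\circ Q=\sum_{U\in\mathcal L,\ U\perp a}[U,h_U].$$
Indeed, the largest member of the chain orthogonal to $a$ contributes $g(Q\xi)$, and the smaller members contribute $0$. Lemma 2.3 now gives $g\circ Q\in\mathcal B$. □

**COROLLARY 3.2.** Let $f\in W$, and suppose that $|f(\rho)|\le\delta$ for all differences $\rho$ from $0$ to $*$ of order $k+1$. Then $d(f,W_k)\le2(2n)^k\delta$.

*Proof.* Let $G$ be the polynomial of Lemma 2.5 for $F=f$ and $T=*$. Let $\nu$ be $k$-balanced, and take a family $\mathcal L$ containing $V_i(\xi)$ for all $i$ and all $\xi$ in the support of $\nu$.

On this support, each $s_\gamma$ agrees with a member of $\mathcal B$. We need only consider those which do not vanish there identically. For a nonfinal edge from $U$ with vector $e$, take $[U,h]$, where $h=\pm1$ at the directions $\pm e$ and $h=0$ elsewhere. For a final edge $(\,;y)$ from a proper subspace $U$, take $[U,1_{\{y\}}]$. For the final edge from $\mathbf R^n$, take $1$ minus the sum of the functions for the other final edges.

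Hence $G(\nu)=0$ by (2.1), and $|f(\nu)|\le2(2n)^k\delta\|\nu\|$. Apply Theorem 3.1. □

## 4. THE DIFFERENCE CRITERION

We now prove the main theorem. No regularity of the target function is assumed.

**THEOREM 4.1.** For every bounded function $f$ on $\mathbf R^n$ and every $k\ge1$,
$$\delta_k(f)\le d(f,W_k)\le5(2n)^k\,\delta_k(f). \tag{4.1}$$
Moreover, the following are equivalent:

1. $f\in W_k$.
2. $\delta_k(f)=0$.
3. $f$ extends continuously to $X$, and $f(\rho)=0$ for all differences $\rho$ from $0$ to $*$ of order $k+1$.

*Proof.* By eqn (1.1), $\delta_k$ is a seminorm which vanishes on $W_k$ and is at most $\|\cdot\|$. This gives the left inequality.

Put $\delta=\delta_k(f)$ and let $\varepsilon>0$. For each $\xi\in X$, the oscillation of $f$ on one of the sets $O_j\cap\mathbf R^n$ of Lemma 2.1 is at most $2(\delta+\varepsilon)$. Otherwise there would be sequences $x_j,y_j\to\xi$ with $f(x_j)-f(y_j)>2(\delta+\varepsilon)$. Repeating each of them $2^k$ times would give an admissible family with $\Delta_jf>\delta+\varepsilon$.

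Hence $X$ is covered by finitely many open sets, on each of which $f$ is within $\delta+\varepsilon$ of a constant at the points of $\mathbf R^n$. A partition of unity gives $g\in C(X)=W$ with $\|f-g\|\le\delta+\varepsilon$. Then $\delta_k(g)\le2\delta+\varepsilon$.

Let $\rho$ be a difference of order $k+1$. Choose sequences in $\mathbf R^n$ converging to its $2^{k+1}$ paths. They form an admissible family by Lemma 2.4, so $|g(\rho)|\le\delta_k(g)$. By Corollary 3.2,
$$d(f,W_k)\le\delta+\varepsilon+2(2n)^k(2\delta+\varepsilon).$$
Letting $\varepsilon\to0$ proves (4.1), and with it the equivalence of items 1 and 2. Items 1 and 3 are equivalent by Lemma 2.4 and Corollary 3.2. □

**COROLLARY 4.2.** $W_1\subsetneq W_2\subsetneq\cdots\subsetneq W_n=W$.

*Proof.* A nonzero factor from $U$ to a subspace $V$ has order at most $\dim V-\dim U$, because $p+\bar p=q+\bar q$ when this number is $1$. A nonzero factor from $U$ to $*$ has order at most $n-\dim U$. Hence all differences of order $n+1$ are zero, and $W=W_n$ by Theorem 4.1.

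Let $k<n$, and let $e_i$ be the coordinate vectors. The function $\prod_{i\le k+1}\tanh x_i\in W_{k+1}$ has the value $1$ on the difference $\frac12(e_1-\bar e_1)\cdots\frac12(e_{k+1}-\bar e_{k+1})(\,;0)$. Hence it is not in $W_k$. □

Thus $n$ factors suffice in van Nuland's description of the closure of deep networks, and $n-1$ do not.

*Remark 4.1.* The factors of order $2$ in (2.3) cannot be omitted. On $\mathbf R^2$, let $f(x)=x_1^2/(1+|x|^2)$. At a path with $m\ge1$, its value depends only on $e_1$. Hence it vanishes on every difference containing two factors of order $1$. On the other hand, let $p$ and $q$ be the two orderings of the coordinate basis. Then $f$ has the value $\pm1/2$ on $\frac14(p+\bar p-q-\bar q)(\,;0)$. Since $0\le f\le1$, we get $d(f,W_1)=1/2$.

We next compare $W_k$ with all superpositions of functions of $k$ linear forms.

**THEOREM 4.3.** If $f\in W$, then $d(f,R_k)=d(f,W_k)$. In particular, the least error of approximation of $f$ from $R_k$ is given by eqn (3.1) and satisfies (4.1).

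*Proof.* Products of $k$ units belong to $R_k$, so $d(f,R_k)\le d(f,W_k)$. For the converse, let $g=\sum_{i=1}^Ng_i\circ P_i$ satisfy $\|f-g\|<\infty$. Then $g$ is bounded.

First, the $g_i$ may be taken bounded. This is a known decomposition property (cf. Laczkovich & Révész, 1990), whose proof we recall. For bounded $u$, let $A_iu(x)$ be the value of a translation invariant mean on $\ker P_i$ at the function $h\mapsto u(x+h)$. Then $A_iu$ is a bounded function of $P_ix$. Let $\tau_h$ denote translation. The quantity $(I-A_N)\cdots(I-A_1)g(x)$ is an iterated mean of
$$(I-\tau_{h_N})\cdots(I-\tau_{h_1})g(x),\qquad h_i\in\ker P_i,$$
which is zero. Hence $g=\sum_iA_i(I-A_{i-1})\cdots(I-A_1)g$ is a decomposition of the required kind.

Next, choose a mean $M$ on the bounded functions on $\mathbf R$ which extends the limit at $+\infty$ and is invariant under all maps $t\mapsto\lambda t+s$, $\lambda>0$. It exists by the Markov–Kakutani theorem, applied first to translations and then to dilations. For a bounded function $u$ on a Euclidean space and arbitrary vectors $v_i,y$, put
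$$\tilde u(v_1,\dots,v_m;y)=M_{t_m}\cdots M_{t_1}\,u\Bigl(y+\sum t_iv_i\Bigr),$$
where $M_{t_1}$ is applied first. The map $u\mapsto\tilde u$ is linear and does not increase the norm. For $u\in W$, we have $\tilde u=u$ on $X$, because for products of units the means are iterated limits.

By the invariance of $M$, the value of $\tilde u$ is unchanged by each of these operations:

- multiplying $v_i$ by a positive number;
- adding to $v_i$ a combination of $v_1,\dots,v_{i-1}$;
- adding to $y$ a combination of the $v_i$;
- deleting a zero vector $v_i$.

Let $P:\mathbf R^n\to\mathbf R^k$ be linear and $\xi=(e_1,\dots,e_m;y)$. The Gram–Schmidt process reduces $(Pe_1,\dots,Pe_m;Py)$ by these operations to a path $P\xi$ in $\mathbf R^k$. Thus
$$(u\circ P)^{\sim}(\xi)=\tilde u(P\xi)\qquad\text{for every bounded }u\text{ on }\mathbf R^k. \tag{4.2}$$

Let $\nu$ be $k$-balanced. By Corollary 4.2 in dimension $k$, each $u\in W(\mathbf R^k)$ satisfies $u\circ P\in W_k$. Hence $u(P\nu)=0$ by eqn (4.2). As $W(\mathbf R^k)$ consists of all continuous functions on the paths in $\mathbf R^k$, we get $P\nu=0$. Using eqn (4.2) for the bounded functions $g_i$, we conclude that $\tilde g(\nu)=0$. Therefore
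$$f(\nu)=(f-g)^{\sim}(\nu)\le\|f-g\|\,\|\nu\|,$$
and Theorem 3.1 gives $d(f,W_k)\le\|f-g\|$. □

The same criterion now applies to three kinds of network. The first uses no scaling, as in Ito (1991).

**COROLLARY 4.4.** Let $H$ be a sigmoid function such that the Fourier transform of the measure $dH$ vanishes on no open interval, for example the logistic function. For each of the classes below, a bounded function $f$ is a uniform limit on $\mathbf R^n$ of linear combinations of its members if and only if $\delta_k(f)=0$:

1. the unscaled products $\prod_{l=1}^kH(x\cdot\omega_l-t_l)$, $|\omega_l|=1$;
2. the second-layer units with $k$ inputs, $H\bigl(b+\sum_{l=1}^kw_lH(x\cdot\omega_l-t_l)\bigr)$, $|\omega_l|=1$;
3. the maxima of $k+1$ affine functions (maxout units).

*Proof.* For item 1, it suffices that the functions $H(\pm t-s)$ span a dense subspace of $C(\overline{\mathbf R})$. This is the usual Wiener argument. Let a measure $\lambda$ annihilate them. Letting $s\to\infty$ shows that $\lambda$ has no mass at $\pm\infty$. Differentiating in $s$ in the sense of distributions and taking Fourier transforms, we see that the transform of $\lambda$ vanishes on a dense set. Hence $\lambda=0$.

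A function in item 2 has the form $u\circ P$ with $u\in W(\mathbf R^k)$, so it lies in $W_k$ by Corollary 4.2. Conversely, the product $z_1\cdots z_k$ is a uniform limit on $[0,1]^k$ of combinations of the functions $H(b+w\cdot z)$ (Cybenko, 1989). Hence item 2 follows from item 1.

A combination $g$ of the functions in item 3 lies in $R_k$, since $\max_i l_i=l_0+\max_i(l_i-l_0)$. It is a difference of two finite maxima of affine functions, so it has the form $\max_i\min_jl_{ij}$ with affine $l_{ij}$. If $g$ is bounded, each $l_{ij}$ can be truncated at $\pm\|g\|$. Then $g\in W$, and $g\in W_k$ by Theorem 4.3.

Conversely, the vector lattice generated by the truncated affine functions is dense in $W(\mathbf R^k)$ by the Stone–Weierstrass theorem. Its members are continuous and piecewise affine with finitely many pieces. Every such function on $\mathbf R^k$ is a combination of maxima of $k+1$ affine functions (Wang & Sun, 2005). Composing with linear maps, we approximate every product of $k$ units. □

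## 5. SHARPNESS AND EXAMPLES

We first show that, for $k<n$, identities with fewer than $2^{k+1}$ values cannot distinguish $W_k$ from the larger space $W$.

**PROPOSITION 5.1.** Let $N<2^{k+1}$ and $c_1,\dots,c_N\in\mathbf R$. If $\sum_{i=1}^Nc_ig(x^i_j)\to0$ for all $g\in W_k$, then the same holds for all $g\in W$.

*Proof.* Otherwise a suitable cluster point in $X^N$ gives a nonzero $k$-balanced combination of at most $N$ paths. We show by induction that a nonzero $k$-balanced $\nu$ has at least $2^{k+1}$ paths. This is clear for $k=0$.

For $k\ge1$, choose $a$ such that $a\cdot\xi$ is not constant on the support. There is then a unit $g$ which takes exactly the values $0$ and $1$ on the support. The measures $g\nu$ and $(1-g)\nu$ are nonzero, have disjoint supports, and are $(k-1)$-balanced. □

The first example uses the sufficiency of the criterion. It gives a class of functions whose order is bounded independently of the dimension.

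*Example 5.1.* Let $A_1,\dots,A_r$ be nonzero linear maps on $\mathbf R^n$, and suppose that any $h$ of their kernels $K_i$ have intersection $0$, where $h\le r$. Put $N_i(x)=A_ix/\sqrt{1+|A_ix|^2}$. Then, for every continuous $\Phi$ on the product of the closed unit balls,
$$f=\Phi(N_1,\dots,N_r)\in W_{2h}.$$

Indeed, $f\in W$ by Lemma 2.2. Consider paths $p_1\cdots p_l$ with fixed vertices $U_0,\dots,U_{l-1},*$. The function $N_i$ depends only on $p_t$, where $t$ is the first index with $U_t\not\subset K_i$, or $t=l$ if there is none. A nonzero subspace lies in at most $h-1$ kernels. Hence all but at most $h-1$ of the $N_i$ depend on the same segment, and $f$ depends on at most $h$ segments. A difference of order $2h+1$ has more than $h$ factors of positive order, so it annihilates $f$. Theorem 4.1 applies.

In particular, if the kernels meet pairwise in $0$, products of four sigmoid functions suffice for all $n$, $r$ and $\Phi$. □

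The second example uses Theorem 4.3 to compute errors exactly.

*Example 5.2.* For a multilinear polynomial $F$ in $n$ variables, let $E_k(F)$ be its least uniform error on $\{0,1\}^n$ by polynomials of degree at most $k$. For a sigmoid function $H$, put $f(x)=F(H(x_1),\dots,H(x_n))$. Then
$$d(f,R_k)=E_k(F). \tag{5.1}$$

For the upper bound, let $p$ be a multilinear best approximant. The maximum of $|F-p|$ on $[0,1]^n$ is attained at a vertex, so $p(H(x_1),\dots,H(x_n))$ has error at most $E_k(F)$. For the lower bound, restrict to the paths $(\pm e_1,\dots,\pm e_n;0)$ formed from the coordinate vectors. There $f$ takes the values of $F$ on the cube, and each unit depends on at most one sign. Hence members of $W_k$ restrict to polynomials of degree at most $k$, and Theorem 4.3 gives eqn (5.1).

Now consider the softmax output
$$S(x)=\frac1{1+\sum_ie^{-x_i}}=\int_0^\infty e^{-s}\prod_{i=1}^nH_s(x_i)\,ds,\qquad H_s(t)=\exp(-se^{-t}).$$
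It extends continuously to $\overline{\mathbf R}^n$, so $S\in W$. On the paths above it equals $\mathrm{AND}_n=z_1\cdots z_n$. Integrating the approximants $p(H_s(x_1),\dots,H_s(x_n))$ against $e^{-s}ds$ gives a finite sum of functions of $k$ coordinates. Hence
$$d(S,R_k)=E_k(\mathrm{AND}_n).$$
The least $k$ with $E_k(\mathrm{AND}_n)\le1/3$ has exact order $\sqrt n$ (Nisan & Szegedy, 1994). Below this value, no choice of activation functions and no number of units gives error $1/3$ on $\mathbf R^n$. □

For $k=1$, the constant in (4.1) is $10n$. The last example shows that no constant smaller than $(n-2)/6$ is possible.

*Example 5.3.* Let $n\ge3$ and $m=\lfloor(n+1)/2\rfloor$. We construct a bounded $f$ with $\delta_1(f)\le3$ and $d(f,W_1)\ge m-1$.

Take the complete binary tree with $m$ nodes on each branch. Assign to its nodes vectors in $\mathbf R^n$, any $n$ or fewer of which are independent. Let $K_u$ be the span of the vectors of the strict ancestors of $u$, and let $L_u$ be the span of these and the vector of $u$. Choose a unit vector $e_u\in L_u\cap K_u^\perp$.

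Suppose that $u,u'$ lie on no common branch, and let $w$ be their last common ancestor. Two branches contain at most $2m-1\le n$ nodes, so $L_u\cap L_{u'}=L_w$. Hence there is a constant $C\ge1$ such that, for all these pairs and all $x$,
$$\operatorname{dist}(x,L_w)\le C\{\operatorname{dist}(x,L_u)+\operatorname{dist}(x,L_{u'})\}. \tag{5.2}$$
Put $h_u=0$ on $K_u$, and elsewhere
$$h_u(x)=\tanh(e_u\cdot x)\,\max\Bigl(0,\ 1-2C\,\frac{\operatorname{dist}(x,L_u)}{\operatorname{dist}(x,K_u)}\Bigr).$$
This is an odd continuous function on $\overline{K_u^\perp}$ composed with the projection, so $h_u\in W_1$ by Lemma 2.2. Since $L_w\subset K_u\cap K_{u'}$, (5.2) shows that $h_uh_{u'}=0$.

Thus, for each $x$, we can choose a leaf $\ell(x)$ whose branch contains every $u$ with $h_u(x)\ne0$. For an inner node $u$, let $\epsilon_u(\ell)$ be $1$ or $-1$ if the branch of $\ell$ passes through the left or right child of $u$, respectively, and $0$ otherwise. Define
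$$f(x)=\sum_{u\ \rm inner}\epsilon_u(\ell(x))\,h_u(x).$$

Four branches separate at no more than three nodes. At any other node $u$, the nonzero numbers $\epsilon_u(\ell)$ for these branches coincide. Hence, for an admissible family of four sequences,
$$|\Delta_jf|\le3+\sum_u|\Delta_jh_u|,$$
and so $\delta_1(f)\le3$.

For a leaf $\ell$ with branch $u_1,\dots,u_m=\ell$, put
$$\xi_\ell^\pm=\bigl(\pm\epsilon_{u_1}(\ell)e_{u_1},\dots,\pm\epsilon_{u_{m-1}}(\ell)e_{u_{m-1}},\,e_\ell;\,0\bigr).$$
If $x_j\to\xi^\pm_\ell$, then $h_\ell(x_j)\to1$. Hence $\ell(x_j)=\ell$ eventually, and $f(x_j)\to\pm(m-1)$.

For a centred unit $g=\psi(a\cdot x)$, however,
$$g(\xi^+_\ell)-g(\xi^-_\ell)=2\psi(\infty)\sum_{u\ {\rm inner},\ K_u\perp a}\epsilon_u(\ell)\operatorname{sgn}(a\cdot e_u).$$
The average of this over all leaves is zero. The same average therefore vanishes for every $g\in W_1$, and $\|f-g\|\ge m-1$ follows. □

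We have not determined the best power of $n$ in (4.1) for $k\ge2$.

## 6. SUMMARY

1. For every bounded function on $\mathbf R^n$, the least uniform error by sums of products of $k$ continuous sigmoid functions is determined, up to the factor $5(2n)^k$, by identities among $2^{k+1}$ values (Theorem 4.1).
2. The closures increase strictly with $k$ up to $k=n$, where they reach the closure $W$ of the sigmoid networks of all depths (Corollary 4.2).
3. For targets in $W$, the error is exactly a supremum over finite balanced configurations (Theorem 3.1). Arbitrary functions of $k$ linear forms do not reduce it (Theorem 4.3).
4. For bounded targets, the same criterion governs maxout units with $k+1$ arguments. Under a condition on the sigmoid function, it also governs unscaled products and second-layer units with $k$ inputs (Corollary 4.4).
5. The number of values is optimal for $k<n$, and the growth of the constant in $n$ is optimal for $k=1$ (Proposition 5.1 and Example 5.3).
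6. The error for a softmax output equals the error of polynomial approximation of the Boolean conjunction (Example 5.2).

## APPENDIX

*Proof of Lemma 2.1.* Let $\iota(\xi)$ be the function $a\mapsto a\cdot\xi$. It is finite exactly on $V_m^\perp$, where it determines $y$. If $m\ge1$, the closure of the set where it equals $+\infty$ is $\{a\cdot e_1\ge0\}$, which determines $e_1$. Restricting to $e_1^\perp$ and repeating, we recover $\xi$. Hence $\iota$ embeds $X$ in the compact Hausdorff space $\overline{\mathbf R}^{\mathbf R^n}$.

Along an ultrafilter on $\mathbf R^n$, either $x$ converges to a point, or $|x|\to\infty$ and $x/|x|$ converges to some $e_1$. In the second case, $a\cdot x\to\pm\infty$ whenever $\pm a\cdot e_1>0$. For $a\perp e_1$ we may replace $x$ by its projection on $e_1^\perp$. By induction on the dimension, the ultrafilter converges to a path. Hence $\iota(X)$ contains the closure of $\iota(\mathbf R^n)$.

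Given $\xi$, complete its vectors to an orthonormal basis $e_1,\dots,e_n$. Let $O_j$ be the set of $\zeta\in X$ such that
$$e_i\cdot\zeta>j\quad(i\le m),\qquad (e_i\pm je_l)\cdot\zeta>0\quad(i\le m,\ l>i),\qquad |e_l\cdot\zeta-e_l\cdot y|<1/j\quad(l>m).$$
This set is open and contains $\xi$. It also contains $y+\sum t_ie_i$ if $t_m$ and the ratios $t_i/t_{i+1}$ are large.

If $x_j\in O_j\cap\mathbf R^n$, each of the first $m$ coordinates of $x_j$ tends to $+\infty$ and dominates all later coordinates. The remaining coordinates tend to those of $y$. Hence $a\cdot x_j\to a\cdot\xi$ for all $a$. This proves item 2 and the density of $\mathbf R^n$.

Thus $\iota(X)$ equals the closure of $\iota(\mathbf R^n)$ and is compact. The units are continuous on $X$ and separate its points, so $W=C(X)$ by the Stone–Weierstrass theorem. □

*Proof of Lemma 2.2.* Put $E=U^\perp$. For a continuous function $p$ on the unit sphere of $E$, let
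$$G(z)=\int\tanh(z\cdot\omega)\,p(\omega)\,d\omega,\qquad z\in E.$$
We show that $G\in W_1(E)$, by a variant of the partition argument in Theorem 4.1 of Ito (1991). If $\dim E=1$, the integral is already a finite sum. Otherwise let $0<\varepsilon<1$, partition the sphere into finitely many Borel cells of diameter at most $\varepsilon^2$, and choose a point $\omega_i$ in each cell.

Let $z\ne0$. If $|z\cdot\omega_i|\ge2\varepsilon|z|$, then on that cell $z\cdot\omega$ has constant sign and modulus at least $\varepsilon|z|$. Since $|t\tanh't|\le1$, we get
$$|\tanh(z\cdot\omega)-\tanh(z\cdot\omega_i)|\le\varepsilon$$
there. The other cells lie in the band $|z\cdot\omega|\le3\varepsilon|z|$, whose measure tends to $0$ with $\varepsilon$, independently of $z$. Hence the finite sums obtained by replacing $\tanh(z\cdot\omega)$ with $\tanh(z\cdot\omega_i)$ on each cell converge to $G$ uniformly on $E$.

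By dominated convergence, $G$ extends continuously to $\overline E$, with the value $\int\operatorname{sgn}(\theta\cdot\omega)p(\omega)\,d\omega$ at a direction $\theta$. By Theorem B, we can choose $p$ so that $|h-G|<\varepsilon$ at all directions, and hence outside a compact subset of $E$. Then $h-G$ is within $\varepsilon$ of a continuous function with compact support. Theorem A gives $h|_E\in W_1(E)$, and so $h\circ P_U\in W_1(\mathbf R^n)$.

If $x_j\in O_j\cap\mathbf R^n$, the behaviour of the coordinates described above shows that $P_Ux_j\to\pi_U\xi$ in $\overline E$. Hence the continuous extension of $h\circ P_U$ to $X$ is $h\circ\pi_U$.

Finally, apply this to the components of $z/\sqrt{1+|z|^2}$. They define a homeomorphism of $\overline E$ onto the closed unit ball, so $\pi_U$ is continuous. □
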